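\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\p}{\partial}
\newcommand{\cip}{\xrightarrow{p}}
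\newcommand{\IC}{\mathrm{IC}}
\DeclareMathOperator{\trace}{trace}

\title[Covariate feedback and the robustified quasi-BIC]
{The worst-case cost of covariate feedback for the robustified Gaussian quasi-BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the density-power and H\"older-based Gaussian quasi-BICs of Eguchi and Masuda for volatility regression with finite-activity jumps, with a tuning parameter that tends to zero not too fast. The Fisher information may be singular, and the covariate may depend on the driving noise. Suppose that a model has $p$ parameters, is $s$ times continuously differentiable in them, and has at most $\nu$ null directions of information at its true parameters. Suppose also that the covariate can be approximated with strong order $\rho\in[0,1/2]$ from dyadic samples of the Wiener process. We prove that the quasi-likelihood ratio statistic is at most $\{(1-2\rho)p+2\rho\nu/s+o_p(1)\}\log n$. For all $1\le\nu\le p$, $s$ and $\rho$, we construct an identifiable jump-free model that attains this constant along a subsequence of sample sizes. Hence the criteria consistently prefer a correct $q$-dimensional submodel throughout the class if and only if $q<2\rho(p-\nu/s)$. For infinitely differentiable models they always do so when $\rho=1/2$, as for Lipschitz stochastic differential equations. For general adapted covariates they can fail already with $q=1$ and $p=2$.
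\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\mcf,(\mcf_t)_{t\le T},P)$ satisfying the usual conditions. At the times $t_j=jh$, where $h=T/n$ and $0\le j\le n$, we observe a response $Y$ in $\R^d$ and a covariate $X$ in $\R^{d'}$ given by
\begin{equation}\label{model}
\begin{split}
Y_t&=Y_0+\int_0^t\mu_u\,du+\int_0^t\sigma(X_{u-})\,dw_u+J_t,\\
X_t&=X_0+\int_0^t\mu'_u\,du+\int_0^t\sigma'_{u-}\,dw'_u+J'_t .
\end{split}
\end{equation}
In these equations:
\begin{itemize}
\item $S=\sigma\sigma^\top$ is the function to be modelled;
\item $w$ and $w'$ are multidimensional Wiener processes, possibly dependent;
\item $\mu$, $\mu'$ and $\sigma'$ are adapted nuisance processes;
\item $J$ and $J'$ are adapted and move only by finitely many jumps.
\end{itemize}
Eguchi and Masuda \cite{EM26} compare candidates $S(x,\theta)$, $\theta\in\Theta\subset\R^p$, through the statistic $-2\max_\theta\HH_n(\theta)+p\log n$. Here $\HH_n$ is one of two jump-robust Gaussian quasi-likelihoods, and the resulting criteria are called dpGQBIC and HGQBIC. Their Theorem 3.4(i) states that the smallest correct model is preferred to each larger model in which it is nested, with probability tending to one.

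The proof of that theorem uses an invertible Fisher information, which overfitted models often lack. In $S(x,\theta)=\theta_1+\theta_2\tanh(x-\theta_3)$, for instance, $\theta_3$ disappears when $\theta_2=0$. On a fixed time horizon a parameter can also be invisible because $X$ avoids the region where it acts. Furthermore, \eqref{model} allows $X$ to depend on the past of $w$ in an arbitrary manner. We call this \emph{feedback}.

Our aim is to determine how far the consistency theorem extends when singularity and feedback are both present. The answer depends on a quantity from numerical analysis. We say that $X$ has order $\rho\in[0,1/2]$ if it can be recovered up to an error $N^{-\rho+o(1)}$ from exogenous information and the values of $w$ on the dyadic grid of size $N$. Every covariate has order $0$. Solutions of Lipschitz stochastic differential equations with exogenous additive jumps have order $1/2$. Consider a $\mcc^s$ model whose information has at most $\nu\ge1$ null directions at its true parameters. Under the assumptions of Section \ref{sec:pre}, we show that the largest possible coefficient of $\log n$ in the quasi-likelihood ratio statistic, over all such models and all subsequences of sample sizes, is
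\begin{equation}\label{kappa}
\varkappa=\varkappa(p,\nu,s,\rho):=(1-2\rho)\,p+2\rho\,\frac{\nu}{s},\qquad \frac1\infty:=0 .
\end{equation}
For $\rho=1/2$ and $s=\infty$ this vanishes, and the consistency theorem needs neither identifiability nor nondegeneracy. For $\rho=0$ it equals $p$, which exceeds the BIC margin $p-q$ over every submodel of dimension $q\ge1$. The latter example satisfies all the assumptions listed in \cite{EM26}. Invertibility of the information, which is used but not listed there, therefore cannot be omitted.

We now describe the related literature. Schwarz's criterion \cite{Sch78} was extended to non-ergodic quasi-likelihoods in \cite{EM18}, assuming a positive definite limit information. The nondegeneracy of volatility models is studied in \cite{UY13}, the robustified quasi-likelihoods come from \cite{EM25}, and a threshold-based quasi-BIC for jump diffusions is given in \cite{KU26}. For singular models with independent observations, \cite{Ker00} and \cite{GvH13} prove the consistency of penalized likelihood, the latter under local entropy conditions, while \cite{Wat09} and \cite{DP17} treat the marginal likelihood of analytic models. Dependent data are allowed in \cite{Men26}, under a linear representation of the model. Fukumizu \cite{Fuk03} obtained likelihood ratios of order $\log n$ in unidentifiable neural networks from many nearly uncorrelated score directions. In linear regression, the effect of regressors steered by past errors goes back to an example of Lai and Wei \cite{LW82}; see also \cite{Lat23}. We do not know of an earlier result that relates a penalty constant to the approximation order of the covariate.

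Our lower bound borrows the mechanisms of \cite{Fuk03} and \cite{LW82}. Under high-frequency sampling, however, one covariate process has to serve all sample sizes, and feedback has no first-order effect in a regular model. We store the feedback for infinitely many $n$ in separate digits of one smooth path, and let a singular parameter choose which digits are read. Our upper bound uses Yomdin's method \cite{Yom83,YC04}, which bounds entropy through Taylor polynomials and real algebraic geometry. The difficulty is that the set to be covered depends on the noise. We show that a slightly coarser sample of $w$ locates this set while revealing almost nothing about the volatility score.

Section \ref{sec:pre} gives the assumptions, and Section \ref{sec:main} the results. Section \ref{sec:ex} describes covariates of order $1/2$ and constructs the extremal model. Proofs are in Section \ref{sec:prf}, and three known tools are stated in Appendix \ref{sec:app}.

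\section{Preliminaries}\label{sec:pre}

\subsection{Notation and assumptions}
We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, $A[B]=\trace(AB^\top)$, $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$ and $f_{j-1}=f(X_{t_{j-1}})$. The letter $C$ denotes a constant and $C_\omega$ an almost surely finite random constant. Both may change from line to line, and neither depends on $n$, $j$ or $\theta$. We abbreviate ``with probability tending to one'' to w.h.p.

\begin{ass}\label{A1}
The processes $\mu,\mu',\sigma',J,J'$ are adapted and c\`adl\`ag, and $J,J'$ are piecewise constant with finitely many jumps. The function $\sigma$ is locally Lipschitz, and $S(x)$ is positive definite for every $x$.
\end{ass}

\begin{ass}[Class $\mcc^s$, $s\in\{1,2,\dots,\infty\}$]\label{A2}
The set $\Theta\subset\R^p$ is a bounded convex domain, and $S(x,\theta)$ is continuous and positive definite on $\R^{d'}\times\overline\Theta$. The derivatives $\p_xS$, $\p_x\p_\theta S$ and $\p_\theta^kS$, for finite $k\le s$, exist and extend continuously to that set.
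\end{ass}

\begin{ass}\label{A3}
The tuning parameter $\lam=\lam_n\in(0,1]$ tends to zero. Unless $J\equiv0$, it also satisfies $n\lam_n/\log n\to\infty$.
\end{ass}

For a correctly specified model, Assumptions A.1--A.5 of \cite{EM26} imply these with $s=4$. Indeed, $(\sigma,w)$ may be replaced by $(S^{1/2},\int (S^{-1/2}\sigma)(X_{u-})\,dw_u)$, and their A.2 and A.5 force either $J\equiv0$ or $\sqrt n\lam_n\to\infty$.

The true parameters along the observed path form the random compact set
\[
\Theta_0=\{\theta\in\overline\Theta:\ S(X_t,\theta)=S(X_t)\text{ for all }t<T\},
\]
which may be empty or infinite. The Fisher information has entries
\[
\mci_{kl}(\theta)=\frac1{2T}\int_0^T\trace\big(S^{-1}(\p_{\theta_k}S)S^{-1}(\p_{\theta_l}S)\big)(X_t,\theta)\,dt .
\]
The model has \emph{nullity at most $\nu$} if, almost surely, $\dim\ker\mci(\theta)\le\nu$ for all $\theta\in\Theta_0$. The choice $\nu=p$ is always allowed.

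\subsection{Robustified quasi-likelihood ratio}
Put
\[
(a_\lam,b_\lam)=\Big(\frac\lam2,\ (1+\lam)^{-1-d/2}\Big)
\qquad\text{or}\qquad
(a_\lam,b_\lam)=\Big(\frac{\lam}{2(1+\lam)},\ 0\Big).
\]
With these two choices,
\begin{equation}\label{H}
\HH_n(\theta)=(2\pi)^{-d\lam/2}\sum_{j=1}^n\det S_{j-1}(\theta)^{-a_\lam}
\Big\{\frac1\lam\exp\Big(-\frac{\lam}{2h}\Delta_jY^\top S_{j-1}(\theta)^{-1}\Delta_jY\Big)-b_\lam\Big\}
\end{equation}
is the density-power and the H\"older-based quasi-likelihood of \cite{EM25,EM26}, respectively. All our results hold for both. Let $\HH_n^0$ be \eqref{H} with the true $S(x)$ in place of $S(x,\theta)$, and set
\[
\DD_n(\theta)=\HH_n(\theta)-\HH_n^0,\qquad \QQ_n=2\max_{\theta\in\overline\Theta}\DD_n(\theta).
\]

\subsection{Order of the covariate}
\begin{defn}\label{def:order}
Let $\rho\in[0,1/2]$. The covariate has \emph{order $\rho$} if there are a $\sigma$-field $\mce$ and c\`adl\`ag processes $X^N$, $N=2,4,8,\dots$, such that:
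\begin{itemize}
\item $w$ is a Wiener process for the filtration $(\mcf_t\vee\mce)$;
\item $X^N$ is measurable with respect to $\mcg_N:=\mce\vee\sigma(w_{iT/N}:1\le i\le N)$;
\item $N^{\rho-\ep}\sup_{t\le T}|X_t-X^N_t|\cip0$ for every $\ep>0$.
\end{itemize}
\end{defn}
The $\sigma$-field $\mce$ carries the exogenous information. Taking it trivial and $X^N=0$ shows that every covariate has order $0$. The processes $X^N$ appear only in the proofs.

\section{Penalty threshold for the Gaussian quasi-BIC}\label{sec:main}

\subsection{Growth of the quasi-likelihood ratio}
Recall $\varkappa$ from \eqref{kappa}.

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, that $X$ has order $\rho$, and that the model has nullity at most $\nu$. Then, for every $\ep>0$,
\[
P\big[\QQ_n>(\varkappa+\ep)\log n\big]\to0 .
\]
\end{thm}

The constant cannot be lowered for any $\nu\ge1$.

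\begin{thm}\label{thm:lower}
Let $1\le\nu\le p$, $s\in\{1,2,\dots,\infty\}$, $\rho\in[0,1/2]$ and $v>0$. Let $T=1$ and $Y=\sqrt v\,w$ with $w$ scalar. There are an adapted covariate $X$ in $\R^2$ of order $\rho$, a model $S(x,\theta)$ on a cube $\Theta\subset\R^p$ centred at $0$, and integers $n_k\to\infty$ with the following properties.
\begin{itemize}
\item[(i)] The paths of $X$ are $\mcc^\infty$, with a nonrandom bound on each derivative. The function $S$ is bounded away from zero, and $\p_x^i\p_\theta^jS$ is bounded and continuous for all $i\ge0$ and all finite $j\le s$.
\item[(ii)] We have $S(\cdot,0)\equiv v$ and, on every path, $\Theta_0=\{0\}$. The matrix $\mci(0)$ is diagonal, with its first $p-\nu$ diagonal entries positive and the others zero.
\item[(iii)] For every sequence $\lam_n\to0$ in $(0,1]$,
\[
\QQ_{n_k}/\log n_k\cip\varkappa .
\]
For each $1\le q<p$, the submodel $\theta_{q+1}=\dots=\theta_p=0$ has $\QQ_n=O_p(1)$.
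\end{itemize}
\end{thm}

In an identifiable model with invertible information, the argument of \cite{EM26} gives $\QQ_n=O_p(1)$ whatever the order of $X$. By the case $\nu=1$, $s=\infty$, one null direction can raise this to $(1-2\rho)p\log n$. Each of the $p-1$ regular parameters then contributes as much as the singular one.

\subsection{Asymptotic probability of model selection}
Consider finitely many candidates, indexed by $m$, with dimensions $p_m$, classes $\mcc^{s_m}$ and nullities at most $\nu_m$. Put $\varkappa_m=\varkappa(p_m,\nu_m,s_m,\rho)$. Given constants $\pi_m$, let $\hat m_n$ minimize
\[
\IC_n^{(m)}=-2\max_{\theta_m\in\overline\Theta_m}\HH_{m,n}(\theta_m)+\pi_m\log n .
\]
The dpGQBIC and HGQBIC have $\pi_m=p_m$. Let $\mathfrak M$ be the random set of candidates for which $\Theta_0$ is nonempty.

\begin{thm}\label{thm:select}
\begin{itemize}
\item[(i)] Suppose that Assumptions \ref{A1}--\ref{A3} hold for all candidates and that $X$ has order $\rho$. Fix an index $m^*$. Let $\Omega^*$ be the event that $m^*\in\mathfrak M$ and $\pi_m-\pi_{m^*}>\varkappa_m$ for all $m\in\mathfrak M\setminus\{m^*\}$. Then
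\[
P\big[\{\hat m_n\ne m^*\}\cap\Omega^*\big]\to0 .
\]
\item[(ii)] Let candidate $2$ be the model of Theorem \ref{thm:lower}, and candidate $1$ one of its submodels in part (iii) of that theorem. If $\pi_2-\pi_1<\varkappa$, then for every $v>0$ and every $\lam_n\to0$,
\begin{equation}\label{fail}
P\big[\IC^{(2)}_{n_k}<\IC^{(1)}_{n_k}\big]\to1 .
\end{equation}
If $\pi_2-\pi_1=\varkappa>0$, then \eqref{fail} holds for $\lam_n=(\log n)^{-1/4}$ and all sufficiently small $v$.
\end{itemize}
\end{thm}

Since $p-q>\varkappa$ is the same as $q<2\rho(p-\nu/s)$, we obtain the exact range of validity of the two criteria.

\begin{cor}\label{cor}
Fix $1\le q<p$, $1\le\nu\le p$, $s$ and $\rho$. For either the dpGQBIC or the HGQBIC, the following are equivalent.
\begin{itemize}
\item[(a)] Whenever Assumptions \ref{A1}--\ref{A3} hold, $X$ has order $\rho$, and a $p$-dimensional $\mcc^s$ model has nullity at most $\nu$, each correctly specified $q$-dimensional model nested in it is preferred to it w.h.p.
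\item[(b)] $q<2\rho\,(p-\nu/s)$.
\end{itemize}
\end{cor}

\begin{rem}
Suppose that $\mathfrak M$ has a unique member of least dimension. If $\rho=1/2$ and $s_m>\nu_m$ for all $m$, both criteria select that member w.h.p. No identifiability, nesting or separation condition is needed. The order $1/2$ cannot be lowered in this statement: for any $\rho<1/2$, condition (b) fails for $s=\infty$, $\nu=1$ and $q=p-1$ once $p\ge\max\{2,1/(1-2\rho)\}$. If nothing is known about the covariate, one can use $\pi_m=p_m^2$, because $p^2-q^2>p\ge\varkappa$ for $1\le q<p$. A penalty depending only on the dimension must then grow at least quadratically, since by Theorem \ref{thm:select}(ii) with $\rho=0$ its increment from $p-1$ to $p$ must exceed $p$.
\end{rem}

\begin{rem}
For $s\ge4$, the models of Theorem \ref{thm:lower} and their submodels satisfy Assumptions A.1--A.4 of \cite{EM26}, and they are nested in the sense of that paper. Take $(q,p,\nu,s,\rho)=(1,2,1,\infty,0)$. The smaller model is then regular, yet both criteria choose the larger one w.h.p.\ along $(n_k)$, for every tuning sequence allowed there. So \cite[Theorem 3.4(i)]{EM26} must be read with the invertibility of the information as an additional hypothesis. Our examples do not contradict it when it is read in this way.
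\end{rem}

\begin{rem}
The lower bounds are worst-case statements. The extremal models are not analytic, and the sequence $(n_k)$ is very sparse. We do not claim that $\varkappa$ is attained along all sample sizes, and we do not treat a fixed $\lam>0$.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Covariates of order \texorpdfstring{$1/2$}{1/2}}
Suppose that the filtration is generated by $w$ and by processes independent of $w$, and let $\mce$ be generated by the latter. If $X$ is $\mce$-measurable, it has order $1/2$ with $X^N=X$.

Next let $dX_t=\mathsf b(X_t)\,dt+\mathsf a(X_{t-})\,dw_t+dJ'_t$, where $\mathsf a,\mathsf b$ are globally Lipschitz and $(X_0,J')$ is $\mce$-measurable. No ellipticity is required, so time, $Y$ and exponential moving averages of $Y$ may be among the coordinates. Write $\underline t$ for the last point $iT/N$ not exceeding $t$, and consider the Euler scheme
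\[
\bar X_t=X_0+\int_0^t\mathsf b(\bar X_{\underline u})\,du+\int_0^t\mathsf a(\bar X_{\underline u})\,dw_u+J'_t .
\]
Given $\mce$, the jumps affect a bounded number of grid intervals, so $\int_0^TE[|\bar X_u-\bar X_{\underline u}|^2\mid\mce]\,du\le C_\omega/N$. The inequalities of Doob and Gronwall give $E[\sup_t|X_t-\bar X_t|^2\mid\mce]\le C_\omega/N$. The process $X^N_t=\bar X_{\underline t}+J'_t-J'_{\underline t}$ is $\mcg_N$-measurable, and it is within $O_p(\sqrt{\log N/N})$ of $\bar X$ by L\'evy's modulus of continuity. Thus $X$ has order $1/2$. The two cases cover the covariates of both simulation designs in \cite{EM26} when the jump intensity is fixed.

\subsection{The extremal model}\label{sec:constr}
We construct the objects in Theorem \ref{thm:lower}. Their properties are verified in Section \ref{sec:prflower}.

\subsubsection*{Time axis}
Fix a nonzero $\mcc^\infty$ function supported in $(0,1)$. A \emph{bump} on an interval is a nonzero multiple of this function, transported affinely to the interval. For $1\le i\le p$ and $m\ge1$, let $g_{i,m}$ be a bump on
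\[
I_{i,m}=\frac1{p+1}\Big[i+\frac1{2m+1},\ i+\frac1{2m}\Big]
\qquad\text{with}\qquad
\int g_{i,m}^2=e^{-\sqrt m}-e^{-\sqrt{m+1}} .
\]
The interval $I_{i,m+1}$ precedes $I_{i,m}$. Both of them, and the gap between them, have length of order $m^{-2}$. The function $g_i=\sum_mg_{i,m}$ is $\mcc^\infty$, since each derivative of $g_{i,m}$ is $O(m^Ce^{-\sqrt m/2})$. Let $g_0$ be a bump on $[\frac1{2(p+1)},\frac1{p+1}]$.

\subsubsection*{Stages}
Let $n_0$ be a sufficiently large power of two, and $n_k=2^{n_{k-1}}$. Stage $k\ge1$ is designed for the sample size $n_k$. Suppressing $k$, we write $n=n_k$, $t_j=j/n$, $Z_j=\sqrt n\,\Delta_jw$, $\ell=\log n$ and
\[
b=n^{-\rho}e^{-2\sqrt\ell},\qquad
M=\big\lfloor\{(1-2\rho)\ell-6\sqrt\ell\}_+^2\big\rfloor,\qquad
K=\big\lceil n^{\rho/s}e^{-\sqrt\ell}\big\rceil,\qquad
\Gamma=2\nu\log K .
\]
Note that $n_{k-1}\le2\ell$ and $M\le\ell^2$.

\subsubsection*{Covariate}
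Define
\begin{gather*}
V_{i,m}=\sum_{m'\ge m}\sum_jg_{i,m'}(t_{j-1})^2,\qquad
W_{i,m}=\sum_jg_{i,m}(t_{j-1})(1-Z_j^2),\\
\vartheta_{i,m}=\sum_{m<m'\le M}\frac{W_{i,m'}}{V_{i,m'}}\qquad(m\ge0).
\end{gather*}
Thus $\vartheta_{i,m}$ is a recursive estimate built from the noise before $I_{i,m}$, and $\vartheta_{i,0}$ is its final value.

The process $A^k$ is constant on each $I_{i,m}$. To obtain its value there, clip $\vartheta_{i,m}$ to $[-b,b]$, multiply by $e^{\sqrt\ell}$, and round towards zero to a multiple of $1/n$. The value is zero for $m\ge M$. The process starts at zero and moves to each new value along a fixed smooth monotone profile, flat at both ends, during the second half of the preceding gap. It returns to zero in the same way during $\frac1{p+1}[i+\frac34,i+1]$, and does not move at other times. We set
\[
X_t=(t,A_t),\qquad A_t=\sum_{k\ge1}A^k_t .
\]
Let $\Pi$ be a $1$-periodic $\mcc^\infty$ function with $\Pi(y)=y$ for $|y|\le1/4$. The $k$th summand will be read from $A_t$ by
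\[
D_k(y)=e^{-\sqrt\ell}\,n_{k-1}^{-1}\,\Pi(n_{k-1}y).
\]

\subsubsection*{Search directions}
Let $B=\lceil\ell^4\rceil$. Divide $[0,\frac1{2(p+1)}]$ into $B$ equal intervals, and let $\mathbf f$ be the vector of bumps of unit $L^2$-norm on them. Choose unit vectors $e_\iota\in\R^B$, $1\le\iota\le K^\nu$, with $e_\iota\cdot e_{\iota'}\le1/\ell$ for $\iota\ne\iota'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $K^{2\nu}e^{-B/(2\ell^2)}<1$. Put $f_\iota=\sqrt{2\Gamma/n}\;e_\iota\cdot\mathbf f$.

\subsubsection*{Model}
Write $\theta=(\alpha,\beta)\in\R^{p-\nu}\times\R^\nu$ and $x=(t,y)$. Divide the cube $Q_k=[\frac1{2\ell},\frac1\ell]^\nu$ into $K^\nu$ equal cells, and let $u^\iota=u^\iota(\beta)$ be the coordinates obtained by translating and scaling cell $\iota$ to $[-1,1]^\nu$. Let $\chi$ be smooth, supported in $(-1,1)^\nu$, and equal to one on $[-\frac12,\frac12]^\nu$. Let $\chi_k(\beta)=\chi_0(\ell\beta)$, where $\chi_0\ge0$ is smooth, supported in $[\frac14,2]^\nu$, and equal to one on $[\frac12,1]^\nu$. The supports of the $\chi_k$, $k\ge1$, are disjoint. With $\psi(z)=\operatorname{sgn}(z)e^{-1/|z|}$, define
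\begin{align}
U^k(x,\beta)&=\chi_k(\beta)\Big\{\frac{g_0(t)}n-D_k(y)\sum_{i=1}^pg_i(t)\Big\}
+\sum_\iota\chi(u^\iota)\Big\{f_\iota(t)+b\sum_{i=1}^\nu u^\iota_i\,g_{p-\nu+i}(t)\Big\},\label{Uk}\\
U(x,\theta)&=\sum_{i=1}^{p-\nu}\alpha_ig_i(t)+\sum_{i=1}^\nu\psi(\beta_i)g_{p-\nu+i}(t)+\sum_{k\ge1}U^k(x,\beta).\label{Uex}
\end{align}
The model is $S(x,\theta)=v/\{1+U(x,\theta)\}$ on $\Theta=(-c_0,c_0)^p$, where $c_0\max_i\sup|g_i|\le1/4$. We choose $n_0$ after $c_0$.

\section{Proofs}\label{sec:prf}

\subsection{Quadratic approximation without identifiability}
We measure the distance from the truth by
\[
U(x,\theta)=S(x)^{1/2}S(x,\theta)^{-1}S(x)^{1/2}-I_d ,
\]
which agrees with \eqref{Uex} in the extremal model. Put
\begin{gather*}
U_j(\theta)=U(X_{t_{j-1}},\theta),\qquad R_n(\theta)^2=\sum_{j=1}^n|U_j(\theta)|^2,\\
F_\infty(\theta)=U(X_\cdot,\theta)\in L^2([0,T],dt/T).
\end{gather*}
Then $\Theta_0=\{F_\infty=0\}$, and $\ker\mci(\theta)=\ker\p_\theta F_\infty(\theta)$ for $\theta\in\Theta_0$.

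We localize by stopping $\mu,\mu',\sigma'$ and composing all functions of $x$ with the projection onto a large ball. This changes nothing on an event of probability arbitrarily close to one, and the approximation by $X^N$ and the nullity will be used only pathwise on that event. We may therefore assume the following.
\begin{itemize}
\item The quantities $\mu,\mu',\sigma',\sigma,S^{-1}$ and $\p_\theta^kU$, for each finite $k\le s$, are bounded.
\item The functions $\sigma$, $U$ and $\p_\theta U$ are Lipschitz in $x$, uniformly in $\theta$.
\item The values of $U$ lie in the compact convex set $\mathcal U=\{U:C^{-1}I_d\le I_d+U\le CI_d\}$ of symmetric matrices.
\end{itemize}
Let $\Theta_n\subset\overline\Theta$ be a nonrandom $n^{-2}$-net with $O(n^{2p})$ points.

\begin{lem}\label{lem:path}
Almost surely, for all large $n$, all $\theta$ and $j$, and all integers $1\le L\le\sqrt n$,
\begin{gather}
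|U_j(\theta)|^2\le\frac2L\sum_{i:|i-j|<L}|U_i(\theta)|^2+C_\omega\frac{L\log n}n,\label{window}\\
|U_j(\theta)|\le C_\omega n^{-1/5}\{1+R_n(\theta)\},\label{max}\\
\big|n^{-1/2}R_n(\theta)-|F_\infty(\theta)|\big|\le C_\omega\sqrt{\log n/n}.\label{riemann}
\end{gather}
\end{lem}
\begin{proof}
The jumps of $J'$ divide $[0,T)$ into finitely many intervals of positive length. On each of them, a time change and L\'evy's modulus give $|X_t-X_u|^2\le C_\omega|t-u|\log(eT/|t-u|)$. For large $n$, every $j$ belongs to a run of $L$ consecutive indices $i$ whose times $t_{i-1}$ lie in one such interval. Averaging $|U_j|^2\le2|U_i|^2+2|U_j-U_i|^2$ over the run gives \eqref{window}. The choice $L=\lfloor\sqrt n\rfloor$ gives \eqref{max}. Finally, $n^{-1/2}R_n$ is the $L^2$-norm of the step function with values $U_j$. That function is within $C_\omega\sqrt{\log n/n}$ of $F_\infty$, except on a bounded number of intervals of length $h$. This gives \eqref{riemann}.
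\end{proof}

\begin{lem}\label{lem:mart}
For each $n$, let a nonrandom subset of $\{1,\dots,n\}$ be divided into nonrandom successive groups. Let $\mathsf a_j\ge0$ be constants with $\sum\mathsf a_j^2\le1$ over each group, and let $\Xi_j\ge0$ satisfy $\sup_{n,j}E\Xi_j^k<\infty$ for all $k$. Consider at most $n^C$ arrays $(\mathsf D_j,\mathsf v_j)_j$ such that:
\begin{itemize}
\item $\mathsf v_j\in[0,C]$ is $\mcf_{t_{j-1}}$-measurable, and $|\mathsf D_j|\le\mathsf a_j\mathsf v_j\Xi_j$;
\item $E[\mathsf D_j\mid\mcf_{t_{j-1}}]=0$, and $\mathsf D_j$ is $\mcf_{t_{i-1}}$-measurable for each $i$ in a later group.
\end{itemize}
Then, for every $\ep>0$, w.h.p.\ all these arrays satisfy
\[
\Big|\sum_j\mathsf D_j\Big|\le n^\ep\Big\{\Big(\sum_j\mathsf v_j^2\Big)^{1/2}+\frac1n\Big\}.
\]
\end{lem}
\begin{proof}
For $y>0$, multiply $\mathsf D_j$ by the $\mcf_{t_{j-1}}$-measurable indicator of $\{\sum_{i\le j}\mathsf v_i^2\le y^2\}$. The resulting group sums are martingale differences. By the Cauchy--Schwarz inequality, their squares add up to at most $y^2\max_j\Xi_j^2$. Burkholder's inequality bounds the $2k$th moment of their total by $C_kny^{2k}$. So the total exceeds $n^\ep y/2$ in absolute value with probability $O(n^{1-2k\ep})$. For large $k$, a union bound covers all arrays and all $y\in\{2^i/n:i\ge0\}$ up to $2C\sqrt n$. For each array, use the smallest such $y$ with $y^2\ge\sum_j\mathsf v_j^2$.
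\end{proof}

Unless stated otherwise, we apply this lemma with singleton groups and $\mathsf a_j=1$.

Let $\bar z_j=h^{-1/2}S_{j-1}^{-1/2}\Delta_jY$ and $c_j=(2\pi)^{-d\lam/2}\det S_{j-1}^{-a_\lam}$, so that $c_j=1+O(\lam)$ uniformly. The $j$th term of \eqref{H} equals $c_j\Phi_\lam(\bar z_j,U_j(\theta))$, where
\[
\Phi_\lam(z,U)=\det(I_d+U)^{a_\lam}\big\{\lam^{-1}e^{-\lam z^\top(I_d+U)z/2}-b_\lam\big\}.
\]
Put $\varphi_\lam(z,U)=\Phi_\lam(z,U)-\Phi_\lam(z,0)$ and
\[
\xi_\lam(z)=\p_U\Phi_\lam(z,0)=\Big(\frac{a_\lam}\lam I_d-\frac12zz^\top\Big)e^{-\lam|z|^2/2}-a_\lam b_\lam I_d .
\]
The variable $Z_j=h^{-1/2}S_{j-1}^{-1/2}\sigma_{j-1}\Delta_jw$ is $N_d(0,I_d)$ and independent of $\mcf_{t_{j-1}}$. We write
\[
\xi_j=\xi_\lam(Z_j),\qquad \LL_n(\theta)=\sum_{j=1}^nc_j\,\xi_j[U_j(\theta)] .
\]

\begin{lem}\label{lem:quad}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for every $\ep>0$, w.h.p.\ $\DD_n(\theta)\le-cR_n(\theta)^2$ for all $\theta$ with $R_n(\theta)\ge n^\ep$.
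\item[(ii)] There is $C_d$, depending only on $d$, such that uniformly on $\{R_n(\theta)\le n^{1/20}\}$,
\[
\Big|\DD_n-\LL_n+\frac14\sum_jc_j|U_j|^2\Big|\le C_d\lam\sum_jc_j|U_j|^2+O_p(1)(1+R_n).
\]
\end{itemize}
\end{lem}
\begin{proof}
The factor $1/\lam$ cancels in $\p_U\Phi_\lam$. Hence $\p_U\Phi_\lam$ and $\varphi_\lam$ extend smoothly to $\lam=0$. Their derivatives in $(\lam,z,U)$ grow at most polynomially in $z$, uniformly over $\lam\in[0,1]$ and $U\in\mathcal U$. Moreover,
\begin{gather}
\varphi_0(z,U)=\tfrac12\log\det(I_d+U)-\tfrac12z^\top Uz,\notag\\
|\varphi_\lam(z,U)|\le C|U|\big(1+|z|^2e^{-\lam|z|^2/C}\big).\label{phibound}
\end{gather}

We first show that, uniformly in $\theta$,
\begin{equation}\label{clean}
\DD_n(\theta)=\sum_jc_j\varphi_\lam(Z_j,U_j(\theta))+O_p(1)\{1+R_n(\theta)\}.
\end{equation}
Let $X^c=X-J'$. If neither $J$ nor $J'$ jumps in $(t_{j-1},t_j]$, then $\bar z_j-Z_j$ equals
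\[
r_j:=h^{-1/2}S_{j-1}^{-1/2}\int_{t_{j-1}}^{t_j}\Big[\mu_t\,dt+\big\{\sigma(X_{t_{j-1}}+X^c_t-X^c_{t_{j-1}})-\sigma_{j-1}\big\}dw_t\Big],
\]
and $E|r_j|^k\le C_kh^{k/2}$ for all $k\ge2$. By the Cauchy--Schwarz inequality, these indices contribute an error of at most
\[
C\sum_j|U_j||r_j|(1+|Z_j|+|r_j|)^C\le O_p(1)R_n .
\]
The number of remaining indices is at most $C_\omega$. The variables $Z_j$ and $h^{-1/2}\Delta_j(Y-J)$ have bounded moments of every order, so their maxima over $j$ are $o_p(n^{1/20})$. If $J$ jumps in the $j$th interval, then for large $n$ it does so exactly once, and $C_\omega^{-1}n\le|\bar z_j|^2\le C_\omega n$. In that case the last factor in \eqref{phibound} is bounded at $z=\bar z_j$, by Assumption \ref{A3}. So the remaining indices contribute $O_p(n^{1/10})\max_j|U_j|$, and \eqref{max} completes the proof of \eqref{clean}.

Next let $\bar\varphi_\lam(U)=E\varphi_\lam(Z_1,U)$. Since
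\[
E\Phi_\lam(Z_1,U)=\det(I_d+U)^{a_\lam}\big\{\lam^{-1}\det((1+\lam)I_d+\lam U)^{-1/2}-b_\lam\big\},
\]
both choices of $(a_\lam,b_\lam)$ give
\[
\p_U\bar\varphi_\lam(0)=\big\{a_\lam(\lam^{-1}(1+\lam)^{-d/2}-b_\lam)-\tfrac12(1+\lam)^{-1-d/2}\big\}I_d=0 .
\]
In particular $E\xi_j=0$, and $|\bar\varphi_\lam(U)-\bar\varphi_0(U)|\le C\lam|U|^2$. As $\bar\varphi_0(U)=\frac12\{\log\det(I_d+U)-\trace U\}$, we obtain for small $\lam$ and $U\in\mathcal U$
\begin{equation}\label{mean}
\bar\varphi_\lam(U)\le-|U|^2/C,\qquad
\big|\bar\varphi_\lam(U)+\tfrac14|U|^2\big|\le C_d\lam|U|^2+C|U|^3 .
\end{equation}

Let $\mathbb M_n=\sum_jc_j\{\varphi_\lam(Z_j,U_j)-\bar\varphi_\lam(U_j)\}$. Apply Lemma \ref{lem:mart} with $\mathsf v_j=|U_j|$, and again with $\mathsf v_j=|U_j|^2$. For each $\ep'>0$ it gives, w.h.p.,
\[
|\mathbb M_n|\le n^{\ep'}R_n+1,\qquad
|\mathbb M_n-\LL_n|\le n^{\ep'}R_n\max_j|U_j|+1 .
\]
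These bounds extend from $\Theta_n$ to $\overline\Theta$, because all the sums involved have Lipschitz constants $O_p(n)$. The first bound with $\ep'=\ep/2$, together with \eqref{clean} and \eqref{mean}, proves (i). On $\{R_n\le n^{1/20}\}$, \eqref{max} shows that $\sum_j|U_j|^3$ and $n^{1/20}R_n\max_j|U_j|$ are at most $C_\omega n^{-1/20}$. The second bound then proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
It suffices to treat finite $s$. Fix $\ep\in(0,1/40)$, with $\ep<\rho/12$ if $\rho>0$. Let $N$ be the power of two with $n^{1-20\ep}\le N<2n^{1-20\ep}$, and write $\mcg=\mcg_N$. Put
\[
\Theta_n^{\rm loc}=\{\theta\in\Theta_n:R_n(\theta)\le n^\ep\}.
\]

\subsubsection{A net determined by the coarse sample}
We construct a $\mcg$-measurable set $\mcn\subset\Theta_n$ with the following two properties w.h.p. First, every $\theta\in\Theta_n^{\rm loc}$ has some $\theta'\in\mcn$ with
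\begin{equation}\label{net1}
\Big(\sum_j|U_j(\theta)-U_j(\theta')|^2\Big)^{1/2}\le Cn^{-2\ep}.
\end{equation}
Second,
\begin{equation}\label{net2}
\#\mcn\le C_\omega\,n^{\varkappa/2+14p\ep}.
\end{equation}
If $\rho=0$, a maximal $n^{-1/2-2\ep}$-separated subset of $\Theta_n$ will do. Suppose that $\rho>0$, and put
\begin{gather*}
\gamma=n^{-\rho+12\ep},\qquad \delta=\gamma^{1/s},\qquad \eta=n^{-1/2-2\ep}/\gamma,\\
F(\theta)=n^{-1/2}\big(U(X^N_{t_{j-1}},\theta)\big)_{j\le n},\qquad
\mca=\{\theta\in\overline\Theta:|F(\theta)|\le\gamma\},\\
\mathsf d(\theta,\theta')=|\theta-\theta'|+\gamma^{-1}|F(\theta)-F(\theta')| .
\end{gather*}
Let $\mcn$ be a maximal subset of $\mca\cap\Theta_n$ that is $\eta$-separated for $\mathsf d$, chosen greedily along a fixed ordering of $\Theta_n$. It is $\mcg$-measurable.

By Definition \ref{def:order}, w.h.p.\ $\sup_t|X_t-X_t^N|\le n^{-\rho+11\ep}$. Since $\rho\le1/2$, this and \eqref{riemann} give, w.h.p.,
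\[
\Theta_n^{\rm loc}\subset\mca\subset\{|F_\infty|\le2\gamma\}.
\]
Because $\p_\theta U$ is Lipschitz in $x$, the left side of \eqref{net1} is then at most
\[
\sqrt n\,\{|F(\theta)-F(\theta')|+C\gamma|\theta-\theta'|\}\le C\sqrt n\,\gamma\,\mathsf d(\theta,\theta').
\]
So \eqref{net1} follows from the maximality of $\mcn$.

To prove \eqref{net2}, we first cover $\mca$ by $C_\omega\delta^{-\nu}$ pieces of diameter at most $\delta$. For $\theta^*\in\Theta_0$, let $\mathsf P$ be the orthogonal projection onto $\ker\mci(\theta^*)$. The $\mcc^1$ map $\theta\mapsto(\mathsf P\theta,F_\infty(\theta))$ has an injective derivative at $\theta^*$. Hence, on a convex relative neighbourhood of $\theta^*$ in $\overline\Theta$,
\[
|\theta-\theta'|\le C_\omega\{|\mathsf P(\theta-\theta')|+|F_\infty(\theta)-F_\infty(\theta')|\}.
\]
Finitely many such neighbourhoods cover $\Theta_0$. Outside them $|F_\infty|$ is bounded away from zero, so they cover $\mca$ for large $n$. In each neighbourhood, partition the values of $\mathsf P\theta$ into $O(\delta^{-\nu})$ cubes of side $\delta$. Since $\gamma\le\delta$, the corresponding parts of $\mca$ have diameter at most $C_\omega\delta$. Subdividing them gives the required pieces.

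Fix one piece and a point $\theta_c$ in it. Let $\mathsf T$ be the Taylor polynomial of $F$ of degree $s-1$ at $\theta_c$. The derivatives of $F$ up to order $s$ are bounded uniformly in $n$. So on the convex set $\overline\Theta\cap\{|\theta-\theta_c|\le\delta\}$,
\[
|F-\mathsf T|\le C\gamma,\qquad |\p_\theta(F-\mathsf T)|\le C\gamma/\delta .
\]
The values of $\mathsf T$ lie in the span of its coefficients, whose dimension is bounded in terms of $p$ and $s$. Consider the map
\[
\theta\longmapsto\big((\theta-\theta_c)/\delta,\ \mathsf T(\theta)/\gamma\big).
\]
It sends the piece into the graph of a polynomial map of degree at most $s-1$, and into a ball of radius $C$. Furthermore, $\mathsf d(\theta,\theta')$ is at most $C$ times the distance between the images of $\theta$ and $\theta'$. By Lemma \ref{lem:alg}, the piece contains at most $C\eta^{-p}$ points of $\mcn$. Thus
\[
\#\mcn\le C_\omega\delta^{-\nu}\eta^{-p}\le C_\omega\,n^{\rho\nu/s+(1/2-\rho)p+14p\ep},
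\]
which is \eqref{net2}.

\subsubsection{Conditioning the score on the coarse sample}
Let $\tau(j)$ be the first point $iT/N$ strictly after $t_{j-1}$. Put
\[
\mathsf e_j=\frac h{\tau(j)-t_{j-1}},\qquad \mathcal B=\{j:\mathsf e_j>n^{-5\ep}\}.
\]
The set $\mathcal B$ consists of the indices just before the points of the coarse grid. It has at most $N$ clusters, each of size at most $n^{5\ep}+1$, and for large $n$ the clusters are more than $n^{20\ep}/3$ apart. Sum \eqref{window} over $j\in\mathcal B$, with $L=\lfloor n^{11\ep}\rfloor$. Each $i$ is within distance $L$ of at most one cluster. So, uniformly on $\Theta_n^{\rm loc}$,
\[
\sum_{j\in\mathcal B}|U_j|^2\le C\frac{n^{5\ep}}LR_n^2+C_\omega Nn^{5\ep}\frac{L\log n}n\le C_\omega n^{-4\ep}\log n .
\]
By Lemma \ref{lem:mart}, the contribution of $\mathcal B$ to $\LL_n$ is $o_p(1)$, uniformly on $\Theta_n^{\rm loc}$.

Now let $j\notin\mathcal B$, so that $t_j\le\tau(j)$. Put $\mch_j=\mcf_{t_j}\vee\mcg$ and
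\[
\zeta_j=\{\tau(j)-t_{j-1}\}^{-1/2}S_{j-1}^{-1/2}\sigma_{j-1}(w_{\tau(j)}-w_{t_{j-1}}).
\]
This vector is standard normal and $\mch_{j-1}$-measurable. Since $w$ is a Wiener process for $(\mcf_t\vee\mce)$, the Brownian bridge formula shows that
\begin{equation}\label{bridge}
Z_j\mid\mch_{j-1}\ \sim\ N_d\big(\sqrt{\mathsf e_j}\,\zeta_j,\ (1-\mathsf e_j)I_d\big).
\end{equation}
The function $(y,e)\mapsto E\xi_\lam(y+\sqrt{1-e}\,Z_1)$ vanishes at the origin. It is even in $y$, because $\xi_\lam$ is even. By Taylor's formula it is bounded by $C(e+|y|^2)(1+|y|)^C$ for $0\le e\le1/2$. Therefore $\bar\xi_j:=E[\xi_j\mid\mch_{j-1}]$ satisfies
\[
|\bar\xi_j|\le C\mathsf e_j(1+|\zeta_j|)^C,\qquad E[\bar\xi_j\mid\mcf_{t_{j-1}}]=0,
\]
and it is $\mcf_{\tau(j)}$-measurable. Group the indices $j\notin\mathcal B$ by the value of $\tau(j)$. In each group,
\[
\sum\mathsf e_j^2\le\sum_{i\ge0}(n^{5\ep}+i)^{-2}\le2n^{-5\ep}.
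\]
Apply Lemma \ref{lem:mart} with $\mathsf D_j=n^{5\ep/2}c_j\bar\xi_j[U_j]$, $\mathsf a_j=n^{5\ep/2}\mathsf e_j/\sqrt2$ and $\mathsf v_j=|U_j|$. It shows that $\sum_{j\notin\mathcal B}c_j\bar\xi_j[U_j]=O_p(n^{-\ep/2})$, uniformly on $\Theta_n^{\rm loc}$.

Let $1_j(\theta)$ be the indicator of the $\mch_{j-1}$-measurable event $\{|\zeta_j|\le\log n,\ |U_j(\theta)|\le n^{-1/10}\}$. By \eqref{max}, w.h.p.\ it equals one for all $j\notin\mathcal B$ and all $\theta\in\Theta_n^{\rm loc}$. We have shown that, uniformly on $\Theta_n^{\rm loc}$,
\begin{equation}\label{Lstar}
\LL_n(\theta)=\LL_n^*(\theta)+o_p(1),\qquad
\LL_n^*(\theta):=\sum_{j\notin\mathcal B}1_j(\theta)\,c_j(\xi_j-\bar\xi_j)[U_j(\theta)] .
\end{equation}

\subsubsection{Exponential bound}
On $\{|\zeta_j|\le\log n\}$, the mean and covariance in \eqref{bridge} tend uniformly to $0$ and $I_d$. Also $|\xi_\lam(z)|\le C(1+|z|^2)$, and $\xi_\lam(z)\to(I_d-zz^\top)/2$ as $\lam\to0$. For a symmetric matrix $V$, the variable $\Psi=c_j(\xi_j-\bar\xi_j)[V]$ therefore has conditional mean zero and conditional variance $\{1+o(1)\}|V|^2/2$ on this event. The inequality $e^\Psi\le1+\Psi+\Psi^2/2+|\Psi|^3e^{|\Psi|}$ gives
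\[
E[e^\Psi\mid\mch_{j-1}]\le\exp\big[\{1+o(1)\}|V|^2/4\big]\qquad\text{for }|V|\le n^{-1/10},
\]
with a nonrandom $o(1)$. Take $V=(1-2\ep)1_j(\theta)U_j(\theta)$ and iterate over $j$. Since $\mcg\subset\mch_0$, for large $n$ and every $\theta\in\Theta_n$,
\[
E\Big[\exp\Big\{(1-2\ep)\Big(\LL_n^*(\theta)-\frac{1-\ep}4R_n(\theta)^2\Big)\Big\}\ \Big|\ \mcg\Big]\le1 .
\]
The set $\mcn$ is $\mcg$-measurable, so we may average over it and use Markov's inequality. With \eqref{net2}, this yields
\begin{equation}\label{union}
\max_{\theta\in\mcn}\Big\{\LL_n^*(\theta)-\frac{1-\ep}4R_n(\theta)^2\Big\}\le\frac{\varkappa/2+14p\ep}{1-2\ep}\log n+O_p(1).
\end{equation}

Let $\hat\theta$ maximize $\DD_n$. By Lemma \ref{lem:quad}(i), w.h.p.\ either $\QQ_n\le0$ or $R_n(\hat\theta)\le n^{\ep/2}$. In the second case, Lemma \ref{lem:quad}(ii) gives
\[
\DD_n(\hat\theta)\le\LL_n(\hat\theta)-\frac{1-\ep}4R_n(\hat\theta)^2+O_p(1).
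\]
Replace $\hat\theta$ by a nearest $\theta\in\Theta_n$, and then by the point $\theta'\in\mcn$ from \eqref{net1}. Both points lie in $\Theta_n^{\rm loc}$. Each replacement changes $R_n^2$ by $o(1)$ and $\LL_n$ by $o_p(1)$. For the second replacement, this follows from Lemma \ref{lem:mart} applied to all pairs in $\Theta_n$, with $\mathsf v_j=|U_j(\theta)-U_j(\theta')|$. Now \eqref{Lstar} and \eqref{union} give
\[
\QQ_n\le\frac{\varkappa+28p\ep}{1-2\ep}\log n+O_p(1).
\]
As $\ep$ can be arbitrarily small, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prflower}
We use the notation of Section \ref{sec:constr}.

\subsubsection{Proof of (i) and (ii)}
The sum $\sum_jg(t_{j-1})$ differs from $n\int_0^1g$ by at most the total variation of $g$. The total variation of $\sum_{m'\ge m}g_{i,m'}^2$ is $O(m^2e^{-\sqrt m})$. Hence
\begin{equation}\label{V}
V_{i,m}=ne^{-\sqrt m}\{1+O(m^2/n)\},
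\end{equation}
which is positive for $m\le M+1$. For $m<M$, the value of $A^k$ on $I_{i,m}$ is known at most $1/n$ after the end of $I_{i,m+1}$. The gap that follows has length at least $\ell^{-4}/C$, so $A^k$ is adapted.

We have $|A^k|\le n^{-\rho}e^{-\sqrt\ell}$, and the $j$th derivative of $A^k$ is at most $C_j\ell^{4j}e^{-\sqrt\ell}$ in absolute value. Summing over $k$ proves the assertion on the paths. In particular, $X$ has the form \eqref{model} with $\sigma'=0$ and $J'=0$. If $N\ge n_k$ is a power of two, then $A^k$ is a function of $(w_{i/N})_{i\le N}$. So $X^N_t=(t,\sum_{k:n_k\le N}A^k_t)$ is $\mcg_N$-measurable with $\mce$ trivial, and $|X-X^N|\le N^{-\rho}$. Thus $X$ has order $\rho$.

Since $n_{k-1}\le2\ell$, each derivative of the first term of \eqref{Uk} is $O(\ell^Ce^{-\sqrt\ell})$. In the second term the summands have disjoint supports in $\beta$. A derivative of this term of order $j\le s$ in $\beta$, and of any order in $x$, is $O(\ell^CK^j(b+n^{-1/2}))$. This is $O(\ell^Ce^{-\sqrt\ell})$ if $K=1$. The same bound holds if $K>1$, because then $s<\infty$ and $K^s\le2^sn^\rho e^{-\sqrt\ell}$. So the series in \eqref{Uex} converges uniformly, together with all the derivatives in (i). For large $n_0$ we have $|U|\le1/2$ on $\R^2\times\overline\Theta$, and (i) follows.

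On the support of $g_0$ we have $U=g_0(t)\sum_k\chi_k(\beta)/n_k$. If $\theta\in\Theta_0$, all $\chi_k(\beta)$ therefore vanish, and hence so do all $U^k(\cdot,\beta)$. As the $g_i$ have disjoint supports, it follows that $\alpha=0$ and $\psi(\beta_i)=0$ for all $i$, so $\theta=0$. Conversely $U(\cdot,0)=0$. Finally, $\p_{\alpha_i}U=g_i$ and $\p_\beta U(\cdot,0)=0$, which gives the form of $\mci(0)$.

\subsubsection{Proof of (iii)}
In a submodel with $q<p$ we have $\beta_\nu=0$, so all $U^k$ vanish. The vector $(U_j)_{j\le n}$ then lies in a nonrandom subspace of dimension at most $q$. The projection of $(\xi_j)_{j\le n}$ onto that subspace is $O_p(1)$, so $|\LL_n|\le O_p(1)R_n$. Lemma \ref{lem:quad} gives $\QQ_n=O_p(1)$.

For the full model let $n=n_k$. All $c_j$ equal $c(\lam):=(2\pi)^{-\lam/2}v^{-a_\lam}$. We show that, for an absolute constant $C_0$,
\begin{equation}\label{quant}
\QQ_n\ge c(\lam)(1-C_0\lam)\,\varkappa\,\ell-O_p(\sqrt\ell).
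\end{equation}
Together with Theorem \ref{thm:upper}, this proves (iii).

\smallskip\noindent\emph{Step 1: reading the covariate.}
Put $v_{i,m}=V_{i,m}-V_{i,m+1}$. The variables $W_{i,m}$ are independent and centred, with variances $2v_{i,m}$. If $M\ge1$, then by \eqref{V},
\[
\sum_{m\le M}\frac{v_{i,m}}{V_{i,m}^2}\le\frac1{V_{i,M+1}}\le Cn^{-2\rho}e^{-6\sqrt\ell}=o(b^2).
\]
By Kolmogorov's inequality, w.h.p.\ $|\vartheta_{i,m}|\le b/2$ for all $i$ and $m$. The same is trivially true if $M=0$. We work on this event, on which no clipping occurs at stage $k$.

Let $t\in I_{i,m}$. The sum $\sum_{k'<k}A^{k'}_t$ is a multiple of $1/n_{k-1}$, which is a period of $D_k$. Also
\[
\sum_{k'\ge k}|A^{k'}_t|\le2e^{-\sqrt\ell}\le\frac1{4n_{k-1}},\qquad
\sum_{k'>k}|A^{k'}_t|\le\frac1n .
\]
Consequently
\begin{equation}\label{decode}
|D_k(A_t)-\vartheta_{i,m}|\le2/n,\qquad t\in I_{i,m}.
\end{equation}

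\smallskip\noindent\emph{Step 2: choice of the parameter.}
Let $\hat\iota$ maximize $\sum_j\xi_jf_\iota(t_{j-1})$. Take $\alpha_i=\vartheta_{i,0}$, and take $\beta$ in cell $\hat\iota$ of $Q_k$ with coordinates $u^{\hat\iota}_i=\vartheta_{p-\nu+i,0}/b$. At this point $\chi_k(\beta)=\chi(u^{\hat\iota})=1$ and $|\psi(\beta_i)|\le1/n$, and the terms of all other cells and stages vanish. By \eqref{decode}, uniformly in $t$,
\begin{equation}\label{Uchosen}
U(X_t,\theta)=\sum_{i=1}^p\sum_{m\ge1}(\vartheta_{i,0}-\vartheta_{i,m})\,g_{i,m}(t)+f_{\hat\iota}(t)+O(1/n).
\end{equation}
The $p+1$ main terms have disjoint supports, so we evaluate separately their contributions to $2\sum_j\xi_jU_j$ and to $R_n^2$.

\smallskip\noindent\emph{Step 3: gain from feedback.}
Fix $i$ and drop it from the notation. By \eqref{V}, $v_m/V_m=\sqrt{m+1}-\sqrt m+O(1/m)$ for $m\le M$. Hence
\[
\Lambda:=\sum_{m\le M}\frac{v_m}{V_m}=(1-2\rho)\ell+O(\sqrt\ell).
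\]
Put $W^\lam_m=2\sum_jg_{i,m}(t_{j-1})\xi_j$. Since $\vartheta_0-\vartheta_m=\sum_{m'\le m\wedge M}W_{m'}/V_{m'}$, the two contributions are
\begin{align*}
\sum_{m\ge1}(\vartheta_0-\vartheta_m)W_m^\lam
&=\sum_{m\le M}\frac{W_mW_m^\lam}{V_m}+\sum_{m\le M}\frac{W_m}{V_m}\sum_{m'>m}W_{m'}^\lam,\\
\sum_{m\ge1}(\vartheta_0-\vartheta_m)^2v_m
&=\sum_{m\le M}\frac{W_m^2}{V_m}+2\sum_{m\le M}\frac{W_m}{V_m}\sum_{m<m'\le M}W_{m'} .
\end{align*}
In each line, the first sum on the right has independent terms, and its variance is at most $C\sum_{m\le M}v_m^2/V_m^2\le C\Lambda$. The second sum has centred orthogonal terms, and its variance is at most $C\sum_{m\le M}v_mV_{m+1}/V_m^2\le C\Lambda$. Moreover, $EW_m^2=2v_m$ and $EW_mW_m^\lam=2\varrho_\lam v_m$, where
\[
\varrho_\lam=E[(1-Z_1^2)\xi_\lam(Z_1)]=1+O(\lam).
\]
So the contributions are $2\varrho_\lam\Lambda+O_p(\sqrt\ell)$ and $2\Lambda+O_p(\sqrt\ell)$, respectively.

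\smallskip\noindent\emph{Step 4: gain from the choice of cell.}
Let $\mathbf W=\sqrt{2/n}\sum_j\xi_j\mathbf f(t_{j-1})$ and $\varsigma_\lam^2=2E\xi_1^2=1+O(\lam)$. The $B$ coordinates of $\mathbf W$ are independent and centred. Each has variance $\varsigma_\lam^2\{1+O(B/n)\}$, and the third absolute moments of its summands add up to $O(\sqrt{B/n})$. By Lemma \ref{lem:clt}, $\mathbf W$ can be coupled with a standard normal vector $\mathbf N$ so that
\[
E|\mathbf W-\varsigma_\lam\mathbf N|\le CB^{3/2}n^{-1/2}\to0 .
\]
Lemma \ref{lem:gauss} now gives $\max_\iota e_\iota\cdot\mathbf W\ge\varsigma_\lam\sqrt\Gamma-O_p(1)$. Therefore
\[
2\sum_j\xi_jf_{\hat\iota}(t_{j-1})=2\sqrt\Gamma\max_\iota e_\iota\cdot\mathbf W\ge2\varsigma_\lam\Gamma-O_p(\sqrt\ell),
\qquad
\sum_jf_{\hat\iota}(t_{j-1})^2=2\Gamma+o(1),
\]
where $\Gamma=2\rho\nu\ell/s+O(\sqrt\ell)$.

\smallskip\noindent\emph{Step 5: summation.}
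The remainder in \eqref{Uchosen} changes both sums by $O_p(1)$. Adding the $p$ contributions of Step 3 and that of Step 4, we obtain
\[
2\sum_j\xi_jU_j\ge2(1-C\lam)\varkappa\ell-O_p(\sqrt\ell),\qquad R_n^2=2\varkappa\ell+O_p(\sqrt\ell),
\]
with an absolute constant $C$. By Lemma \ref{lem:quad}(ii) with $d=1$,
\[
\QQ_n\ge2\DD_n(\theta)\ge c(\lam)\Big\{2\sum_j\xi_jU_j-\Big(\frac12+2C_1\lam\Big)R_n^2\Big\}-O_p(\sqrt\ell).
\]
This is \eqref{quant}. \qed

\subsection{Proof of Theorem \ref{thm:select}}
The quantity $\HH_n^0$ is common to all candidates, so
\begin{equation}\label{ICdiff}
\IC_n^{(m)}-\IC_n^{(m^*)}=\QQ_{m^*,n}-\QQ_{m,n}+(\pi_m-\pi_{m^*})\log n .
\end{equation}

\subsubsection{Proof of (i)}
On $\Omega^*$ we have $\QQ_{m^*,n}\ge0$. If $m\in\mathfrak M\setminus\{m^*\}$, then \eqref{ICdiff} is positive outside an event of vanishing probability, by Theorem \ref{thm:upper}. If $m\notin\mathfrak M$, then $\min_{\overline\Theta_m}|F_\infty|>0$ by compactness. In that case \eqref{riemann} and Lemma \ref{lem:quad}(i) give $\QQ_{m,n}\le-n/C_\omega$ outside an event of vanishing probability, so \eqref{ICdiff} is again positive for large $n$.

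\subsubsection{Proof of (ii)}
If $\pi_2-\pi_1<\varkappa$, use \eqref{ICdiff} and Theorem \ref{thm:lower}(iii). Suppose that $\pi_2-\pi_1=\varkappa>0$. Since $a_\lam\ge\lam/4$, all sufficiently small $v$ satisfy $c(\lam)\ge e^{(C_0+2)\lam}$. For such $v$ we have $c(\lam)(1-C_0\lam)\ge1+\lam$ when $\lam$ is small. With $\lam_n=(\log n)^{-1/4}$, \eqref{quant} gives, along $n=n_k$,
\[
\IC_n^{(1)}-\IC_n^{(2)}\ge\varkappa(\log n)^{3/4}-O_p(\sqrt{\log n}),
\]
and the right side tends to infinity in probability. \qed

\appendix
\section{Auxiliary results}\label{sec:app}

\begin{lem}\label{lem:alg}
Let $0<\eta\le1$, and consider the graph of a polynomial map $\R^p\to\R^D$ of degree at most $s$. An $\eta$-separated subset of the graph that lies in a ball of radius $C'$ has at most $C\eta^{-p}$ points. The constant $C$ depends only on $p$, $D$, $s$ and $C'$.
\end{lem}

The graph is a real algebraic set of codimension $D$, defined by polynomials of bounded degree. By the main theorem of \cite{Won93}, the $\eta$-neighbourhood of its part in the ball has volume at most $C\eta^D$, whatever the coefficients. Comparing this with disjoint balls of radius $\eta/2$ in $\R^{p+D}$ gives the lemma. See also \cite[Chapter 5]{YC04}.

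\begin{lem}\label{lem:clt}
Let $\mathsf X_1,\dots,\mathsf X_n$ be independent and centred, with variances adding up to one. Their sum can be coupled with a standard normal variable $\mathsf N$ so that $E|\sum_j\mathsf X_j-\mathsf N|\le C\sum_jE|\mathsf X_j|^3$, where $C$ is absolute.
\end{lem}

This is the Berry--Esseen bound in the $L^1$ distance; see \cite[Chapter 4]{CGS11}.

\begin{lem}\label{lem:gauss}
Let $e_1,\dots,e_I$ be unit vectors with $e_\iota\cdot e_{\iota'}\le\delta$ for $\iota\ne\iota'$, where $0\le\delta<1$, and let $\mathbf N$ be a standard normal vector. Then $\max_\iota e_\iota\cdot\mathbf N$ has variance at most $C$ and mean at least $\sqrt{2(1-\delta)\log I}-C$, where $C$ is absolute.
\end{lem}

The variance bound follows from the Borell--TIS inequality. The bound on the mean is the Sudakov--Fernique comparison with $I$ independent $N(0,1-\delta)$ variables. Both inequalities are in \cite[Chapter 2]{AT07}.

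\end{document}
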